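# Consistency of Wold's Cross Validation for Large Tall Data Matrices: Sharp Thresholds for the PRESS and *R* Ratio Criteria

Claude

*Autonomous unpublished manuscript*

Cross validation with the NIPALS algorithm is a standard way to select the number of principal components (PCs), but its consistency has been an open question. We find the limiting behavior of its two forms, the PRESS minimum and the *R* ratio, when entries are deleted at random in $G$ groups and each rank-one fit is nearly globally optimal. The number of sensors $m$ grows, and the number of samples lies between $m^{1+c}$ and a fixed power of $m$. The signal has a fixed number $q$ of separated, delocalized components. The noise is independent with bounded moments and may have unequal, time-varying variances, provided that the largest sensor variance is not isolated. For signal eigenvalues that tend to infinity, the *R* ratio is consistent. PRESS need not be. For eigenvalues of order $m$ and randomly oriented loadings, it counts a component twice exactly when the variance per sensor of the later components exceeds $G$ times the largest noise variance, ties excepted. Sufficiently accurate data of this kind give $2q-1$ PCs. For equal noise variances we also find the exact threshold for keeping a weak component.

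## 1. Introduction

A principal component analysis (PCA) model used for process monitoring or sensor reconstruction needs the right number of PCs. In chemometrics this number is commonly chosen by the cross validation of Wold.$^1$ Entries of the data matrix are deleted, components are extracted one at a time by NIPALS, and the deleted entries are predicted. One then either minimizes the predicted error sum of squares (PRESS) or applies a sequential test, the *R* ratio.

Valle, Li, and Qin$^2$ compared eleven selection methods. They ranked PRESS and the variance of the reconstruction error (VRE) highest, proved consistency conditions for the VRE, and noted that such results were lacking for most of the other methods. They also observed that the two forms of cross validation can disagree. On a simulated reactor with two PCs, the *R* ratio gave two and PRESS gave three.

Later theory concerns related but different procedures:

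(1) Owen and Perry$^3$ and Perry$^4$ analyze the deletion of rectangular blocks. Perry studies Wold's scattered deletion by simulation.

(2) Jin, Miao, and Su$^5$ prove consistency for random deletion when all components are fitted together, starting from a rescaled singular-value decomposition (SVD). Li, Levina, and Zhu$^6$ rule out underestimation for a similar method on networks.

(3) Zeng, Xia, and Zhang$^7$ prove consistency for a scheme that deletes samples first and variables second.

(4) Bro et al.$^8$ and Camacho and Ferrer$^9$ compare variants numerically and algebraically.

To our knowledge, no consistency theorem is available for either NIPALS procedure. One obstacle is that rank-one least squares with missing entries is NP-hard in general and need not have a minimizer.$^{10}$ A good fit can use loadings of wildly different sizes and make arbitrarily large predictions. A second obstacle is that, with missing entries, each score absorbs part of the later components, as Nelson, Taylor, and MacGregor$^{11}$ showed.

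This paper makes three contributions, all for tall matrices and nearly optimal fits as defined in sections 2 and 3:

(1) We compute the limiting PRESS curve until the components become pure noise, and show that it is higher for any fixed number of further steps. The score errors of ref 11 generate extra components above a sharp signal-to-noise threshold, so PRESS is inconsistent there.

(2) We prove that the *R* ratio has no such defect, and find its exact threshold for weak components under equal noise variances.

(3) We give a law of large numbers that is uniform over all loading vectors, so that the fits need no constraint or penalty.

Section 2 states the model and section 3 the procedures. Section 4 contains the theorems, section 5 relates them to the case studies of ref 2, and section 6 concludes. The proofs are in the appendices.

## 2. Data Model

**2.1. Notation.** The data matrix has $N$ samples and $m$ sensors:

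$$X=\sum_{k=1}^q M_k+E,\qquad M_k=\sqrt{\lambda_k}\,f_kv_k^T. \tag{1}$$

The loadings $v_k\in\mathbb R^m$ are orthonormal, and so are the vectors $u_k=f_k/\sqrt N$. Thus the $\lambda_k$ are the eigenvalues of the signal's second-moment matrix. The signal is deterministic; a random signal independent of $E$ is treated by conditioning. Write $V=[v_1,\dots,v_q]$. The noise variance of sensor $j$ is

$$\psi_j=\frac1N\sum_i\operatorname{var}(E_{ij}),\qquad \Psi=\operatorname{diag}(\psi_j).$$

**2.2. Assumptions.** We let $m\to\infty$, with $q$, $c_0>0$, and $\psi>0$ fixed.

**(A1)** $m^{1+c_0}\le N\le m^{1/c_0}$.

**(A2)** All $|f_{ik}|$ and $\sqrt m\,|v_{jk}|$ are at most $m^{o(1)}$.

**(A3)** $\lambda_{k+1}\le(1-c_0)\lambda_k$. For a fixed $s\le q$, the first $s$ components are *strong*, meaning $\lambda_k\to\infty$. The others are *weak*, meaning that $\lambda_k$ is a positive constant.

**(A4)** The $E_{ij}$ are independent and centered, with uniformly bounded moments of every order, and $c_0\le\psi_j\le\psi$. For each $\varepsilon>0$, the number of sensors with $\psi_j>\psi-\varepsilon$ tends to infinity. If weak components are present, all $\psi_j$ equal $\psi$.

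## 3. The Two Cross-Validation Criteria

**3.1. NIPALS Fits.** Fix $G\ge2$. Each entry is assigned to one of $G$ groups, uniformly and independently of everything else. When a group is deleted, let $W$ be the 0–1 matrix marking the retained entries. Each entry is retained with probability $p=1-1/G$. The subscripts "in" and "out" denote sums over retained and deleted entries.

NIPALS minimizes $\|Y-tw^T\|_{\rm in}^2$ by alternating regressions, with scores

$$t_i=\frac{\sum_jW_{ij}Y_{ij}w_j}{\sum_jW_{ij}w_j^2}. \tag{2}$$

By a *fit* to $Y$ we mean any $Z=tw^T$ that is computed from $W$ and the retained entries of $Y$, satisfies eq 2 with nonzero denominators, and comes within $o_P(N)$ of the infimum. Fits exist even when minimizers do not. The theorems hold for every choice of fits.

**3.2. PRESS.** For each deleted group, let $Z_l$ be a fit to $X-Z_1-\dots-Z_{l-1}$. The criterion minimizes

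$$\mathrm{PRESS}(l)=\sum_{\text{groups}}\|X-Z_1-\dots-Z_l\|^2_{\rm out}. \tag{3}$$

**3.3. *R* Ratio.** Let $X_{l-1}$ be $X$ minus its first $l-1$ SVD components, and let $\mathrm{RSS}(l-1)=\|X_{l-1}\|_F^2$. For each deleted group let $Z$ be a fit to $X_{l-1}$, and put

$$R(l)=\frac{\sum_{\text{groups}}\|X_{l-1}-Z\|_{\rm out}^2}{\mathrm{RSS}(l-1)}. \tag{4}$$

The criterion returns $l-1$ at the first $l$ with $R(l)\ge1$. These procedures follow sections 3.7 and 3.6 of ref 2. Neither reorthogonalizes the loadings.

## 4. Consistency of the Two Criteria

**4.1. The PRESS Curve.** Define the positive semidefinite $q\times q$ matrix

$$\Gamma_{kk'}=\sum_{r>\max(k,k')}\lambda_r\sum_{j=1}^m v_{jk}v_{jk'}v_{jr}^2. \tag{5}$$

It measures how much the later components leak into the earlier scores. Its last row is zero. Suppose that its eigenvalues have finite limits $\gamma_1,\dots,\gamma_q$, and make the following list of steps.

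| one step for each | level | increment |
|---|---|---|
| $\gamma_k>G\psi$ (an *echo*) | $\gamma_k/G$ | $-\gamma_k/(G-1)$ |
| weak component $k$ | $\psi+p\lambda_k$ | $\psi/p-\lambda_k$ |

Let $d$ be the number of steps, and let $\Delta_1,\dots,\Delta_d$ be their increments in order of decreasing level.

**Theorem 1.** Assume (A1)–(A4) and $\lambda_1=O(m)$. Assume that the limits $\gamma_k$ exist, that none equals $G\psi$, and that the $d$ levels are distinct. Then

(1) $\mathrm{PRESS}(l)-\mathrm{PRESS}(l-1)=-N\lambda_l(1+o_P(1))$ for $1\le l\le s$;

(2) $\mathrm{PRESS}(s+n)-\mathrm{PRESS}(s+n-1)=N\Delta_n+o_P(N)$ for $1\le n\le d$;

(3) $\mathrm{PRESS}(s+d+n)-\mathrm{PRESS}(s+d)\ge nN\psi-o_P(N)$ for each fixed $n\ge1$.

In particular, suppose that every weak component has $\lambda_k>\psi/p$, and fix $L\ge2q$. With probability tending to one, the minimizer of PRESS over $l\le L$ and its first local minimum both equal

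$$q+\#\{k:\gamma_k>G\psi\}. \tag{6}$$

**Corollary.** Assume (A1), (A4), and the bound on the scores in (A2). Let $V$ be a uniformly random orthonormal frame, and let $\lambda_k=m\theta_k$ with fixed $\theta_1>\dots>\theta_q>0$. If none of the sums below equals $G\psi$, PRESS selects

$$q+\#\{k<q:\ \theta_{k+1}+\dots+\theta_q>G\psi\} \tag{7}$$

PCs with probability tending to one.

Appendix B proves the theorem. The corollary follows because such a frame satisfies (A2) with probability tending to one and has $m\sum_jv_{jk}v_{jk'}v_{jr}^2\to\delta_{kk'}$ for $r>k,k'$. Three remarks help to interpret the result.

(1) The loading of an echo is asymptotically $Vz$, with $z$ an eigenvector of $\Gamma$. In the corollary it is $v_k$ itself, so the same component is extracted twice. PRESS decreases because the second extraction repairs the scores of the first.

(2) Parts 1 and 2 use no lower bound on the noise when $s=q$. The extra decreases therefore occur for noise-free data too.

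(3) The overestimation does not require a global search. Parts 1 and 2 also hold for the actual NIPALS iteration, started at the leading right singular vector of the zero-filled residual and stopped after any score update (Appendix B).

**4.2. The *R* Ratio.** Here earlier components are removed using the complete data, so no echoes arise.

**Theorem 2.** Under (A1)–(A4), with no upper bound on $\lambda_1$,

$$\frac{\mathrm{RSS}(l-1)}{N}\,[R(l)-1]\ \begin{cases}=-\lambda_l(1+o_P(1)), & l\le s,\\ =\psi/p-\lambda_l+o_P(1), & s<l\le q,\\ \ge\psi-o_P(1), & l=q+1.\end{cases} \tag{8}$$

If no weak eigenvalue equals $G\psi/(G-1)$, then with probability tending to one the *R* ratio selects exactly the components with

$$\lambda_k>\frac{G}{G-1}\,\psi. \tag{9}$$

Appendix C gives the proof. For equal noise variances and loadings as in (A2), the VRE condition in Theorem 1 of ref 2 reads $\lambda_q\ge(1+o(1))\psi$. Equation 9 differs from it only by the factor $G/(G-1)$. This factor agrees with the known effect of random deletion on the signal-to-noise ratio.$^{12,13}$

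## 5. Comparison with the Three Case Studies

Suppose that three components have variances per sensor of 100, 25, and 10 times the noise variance. With $G=7$, eq 7 gives five PCs, while the *R* ratio gives three. PRESS needs more than 35 groups to pass below both thresholds.

Table 1 of ref 2 reports the following selections.

| | reactor | boiler | incinerator |
|---|---|---|---|
| $N\times m$ | $200\times5$ | $630\times7$ | $900\times20$ |
| correlation-based VRE | 2 | 1 | 5 |
| *R* ratio | 2 | 2 | 5 |
| PRESS | 3 | 1 | 15 |

Taking the VRE value as $q$, PRESS equals $2q-1$ for the reactor and the boiler. These data sets have too few sensors for an asymptotic theorem to apply, so the agreement is only suggestive. The theorems do not explain the value 15 for the incinerator or the *R* ratio for the boiler.

## 6. Conclusions

In the model studied here, the two forms of Wold's cross validation have different limits. The *R* ratio is consistent when all components exceed the threshold in eq 9. PRESS also requires that the signal not be too strong relative to $G\psi$, and eq 6 gives its exact excess otherwise. The cause is the combination of deleted entries with extraction one component at a time.

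We have not treated fixed $m$, $N$ proportional to $m$, deterministic deletion patterns, or the exact PRESS count when the eigenvalues grow faster than $m$.

## Appendix A

**One NIPALS Step.** Fix one group. In this appendix $p=1$ is allowed and means complete data. The symbol $\circ$ is the entrywise product and $\|\cdot\|$ is the Euclidean or operator norm. A matrix remainder $o_P(\cdot)$ is measured in Frobenius norm unless stated otherwise. We write $\tilde O(x)$ for a bound $m^{o(1)}x$. The rows of $W,E,Y$ are $W_i,e_i,y_i$.

By (A1) and (A4), truncating the noise at a suitable level $m^{o(1)}$ and recentering changes $E$ by $o_P(1)$ and each variance by $o(1)$. We therefore take $|E_{ij}|=\tilde O(1)$ and absorb the changes into the remainders.

For $N\ge m$, a matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt N)$.$^{14}$ This applies to $E$, $W\circ E$, and $W-p$. Since $(W-p)\circ xz^T=\operatorname{diag}(x)(W-p)\operatorname{diag}(z)$,

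$$\|(W-p)\circ xz^T\|\le O_P(\sqrt N)\,\|x\|_\infty\|z\|_\infty\quad\text{for all }x,z. \tag{10}$$

Hoeffding's inequality gives, uniformly in $i$ and $j$,

$$V^T\operatorname{diag}(W_i)V=pI+o_P(1),\qquad \sum_iW_{ij}u_{ik}^2=p+o_P(1). \tag{11}$$

Put $\hat w_i=(W_i\circ w)/\|W_i\circ w\|$, with $0/0=0$. The *gain* of a loading $w$, with scores from eq 2, is

$$g_Y(w)=\sum_i\langle y_i,\hat w_i\rangle^2=\|Y\|_{\rm in}^2-\|Y-tw^T\|^2_{\rm in}=\|tw^T\|_{\rm in}^2.$$

Its square root is a seminorm in $Y$, bounded by $\|Y\|_{\rm in}$. After an arbitrarily small perturbation, we may assume that fitted loadings have no zero entries.

Call $Y$ *regular* if

$$Y=E+CV^T+o_P(\sqrt N),\qquad \mathbb E\|C\|_F^2=O(N), \tag{12}$$

and the rows of $C$ have the form $c_i=c_i^0+\sum_j\chi_{ij}$. Here $c_i^0=\tilde O(1)$ is deterministic, and $\chi_{ij}=\tilde O(m^{-1/2})$ is a centered function of $(W_{ij},E_{ij})$. The $c_i$ are then independent, with sub-Gaussian norms $\tilde O(1)$. Define

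$$\tilde Y=p^{-1}W\circ E+CV^T,\qquad A=\frac pN\,\mathbb E\,\tilde Y^T\tilde Y .$$

We have $\|A\|=O(1)$, and by eq 10,

$$\|(W-p)\circ CV^T\|=o_P(\sqrt N),\qquad \|p^{-1}W\circ Y-\tilde Y\|=o_P(\sqrt N). \tag{13}$$

Expectations below are always taken with the loadings held fixed.

**Lemma 1.** Fix $n$, and let $w^1,\dots,w^n$ range over vectors without zero entries. Let $a_i,a_i'\in\mathbb R^m$ be functions of $W_i$ and of $\hat w_i^1,\dots,\hat w_i^n,\ w^1/\|w^1\|$. Suppose they are bounded and, for each $W_i$, Lipschitz in the other arguments, with constants independent of $m$. Let each of $x_i,x_i'$ stand for $e_i$ or $Vc_i$. Then

$$\sum_i\langle x_i,a_i\rangle\langle x_i',a_i'\rangle$$

differs from its expectation by $o_P(N)$, uniformly in the loadings.

*Proof.* Sort the entries of $w$ by decreasing magnitude. Keep their order and signs, and round each ratio of consecutive magnitudes up to a multiple of $N^{-3}$. Up to scale this produces at most $m!\,2^mN^{3m}$ vectors.

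On any subset of coordinates, the ratio of a magnitude to the largest one is a product of consecutive ratios in $(0,1]$. Rounding changes it by at most $mN^{-3}$. Hence the normalized restriction of $w$ to *every* nonempty subset moves by at most $2N^{-3/2}$. Since $\|x_i\|=\tilde O(\sqrt m)$, each summand and its expectation change by $o(1)$.

It remains to treat $\exp(O(m\log N))$ fixed choices of loadings. For each, the summands are independent. Each factor has sub-Gaussian norm $\tilde O(1)$; for $e_i$, condition on $W_i$ and apply Hoeffding's inequality. By Bernstein's inequality,$^{15}$ a deviation $\varepsilon N$ has probability at most $2\exp(-Nm^{-o(1)})$. The union bound and (A1) finish the proof. QED

In particular, for regular $Y$,

$$\|pN^{-1}\tilde Y^T\tilde Y-A\|=o_P(1),\qquad \|W\circ Y\|^2=pN\|A\|+o_P(N). \tag{14}$$

Split $w=w_H+w_L$, where $H$ indexes the $h=\lceil\sqrt m\rceil$ entries of largest magnitude. Put $\bar w=w_L/\|w_L\|$ and

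$$\omega_i=\|W_i\circ w_H\|^2+p\|w_L\|^2,\qquad \kappa_i=\sqrt{p/\omega_i}\,\|w_L\|,\qquad \pi=\pi(w)=\mathbb E\kappa_i^2\in[0,1].$$

**Lemma 2.** For regular $Y$, uniformly in $w$,

$$g_Y(w)\le N[\pi\,\bar w^TA\bar w+(1-\pi)\psi]+o_P(N), \tag{15}$$

$$g_{CV^T}(w)=p\pi\,\mathbb E\|CV^T\bar w\|^2+o_P(N). \tag{16}$$

Equation 16 also holds for the expected gain, with error $o(N)$. Moreover,

$$1-\pi\ge\tfrac p4\,\|w_H\|^2/\|w\|^2. \tag{17}$$

*Proof.* By Lemma 1 and the seminorm property, it suffices to drop the remainder in eq 12 and compute expectations. Let $\mu=\min_{j\in H}|w_j|\ge\|w_L\|_\infty$. Outside an event of probability $O(m^{-10})$, Hoeffding's inequality gives $\|W_i\circ w_H\|^2\ge ph\mu^2/2$ and

$$\|W_i\circ w_L\|^2-p\|w_L\|^2=\tilde O(\mu\|w_L\|)=\tilde O(\omega_i/\sqrt h).$$

Therefore

$$\hat w_i=\omega_i^{-1/2}W_i\circ w_H+p^{-1/2}\kappa_i\,W_i\circ\bar w+r_i,$$

where $r_i$ depends only on $W_i$ and has $L^4$ norm $\tilde O(m^{-1/4})$. By (A2), the rows of $V$ in $H$ form a matrix of norm $\tilde O(m^{-1/4})$, and $V^T((W_i-p)\circ\bar w)$ has $L^4$ norm $\tilde O(m^{-1/2})$. Thus, with $L^2$ errors $\tilde O(m^{-1/4})$,

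$$\langle Vc_i,\hat w_i\rangle\approx\sqrt p\,\kappa_i\,c_i^TV^T\bar w,\qquad \langle y_i,\hat w_i\rangle\approx n_i+\sqrt p\,\kappa_i\langle\tilde y_i,\bar w\rangle,$$

where $n_i=\omega_i^{-1/2}\langle e_i,W_i\circ w_H\rangle$. All main terms have $L^2$ norm $\tilde O(1)$.

Remove from $c_i$ the terms $\chi_{ij}$ with $j\in H$, at a further cost $\tilde O(m^{-1/4})$. Then $c_i$ and $\langle\tilde y_i,\bar w\rangle$ are independent of $(n_i,\kappa_i)$, and $\mathbb E\,n_i\kappa_i=0$. The rows of $W$ are identically distributed, so

$$\sum_i\mathbb En_i^2=N\sum_{j\in H}\psi_j\,\mathbb E\frac{W_{1j}w_j^2}{\omega_1}\le N\psi(1-\pi).$$

Equations 15 and 16 follow. Finally, $\|W_i\circ w_H\|^2/\|w_H\|^2$ lies in $[0,1]$ and has mean $p$. It is therefore at least $p/2$ with probability at least $p/2$, which gives eq 17. QED

Write $M_{>k}=\sum_{r>k}M_r$ and $M_{\ge k}=M_k+M_{>k}$. The two sources of score error are

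$$\nu_k=p^{-1}(W\circ E)v_k,\qquad \beta_k=p^{-1}[(W-p)\circ M_{>k}]v_k .$$

Orthogonality of the $f_r$ gives

$$\mathbb E\,\beta_k^T\beta_{k'}=N\,\frac{1-p}{p}\,\Gamma_{kk'}. \tag{18}$$

**Lemma 3 (strong step).** Let $k\le s$ and $Y=M_{\ge k}+F$, with $F$ regular. Put $\sigma=\sqrt{N\lambda_k}$.

(1) Every fit is $M_k+o_P(\sigma)$. Subtracting it changes $\|Y\|^2_{\rm out}$ by $-(1-p)\sigma^2+o_P(\sigma^2)$.

(2) Suppose that the matrix $C$ of $F$ has mean zero and zero $k$th column. Suppose also that either $p=1$, or $\lambda_1=O(m)$ and $\Gamma$ is bounded. Then every fit is

$$M_k+(\nu_k+\beta_k)v_k^T+o_P(\sqrt N). \tag{19}$$

*Proof.* (1) By eq 15, $\sup_w g_F(w)=O_P(N)=o_P(\sigma^2)$. Applying eq 16 to $M_{\ge k}/\sqrt{\lambda_k}$ gives

$$g_Y(w)=p\pi N\sum_{r\ge k}\lambda_r\langle v_r,\bar w\rangle^2+o_P(\sigma^2).$$

By eq 10, $W\circ Y=pM_{\ge k}+o_P(\sigma)$ in operator norm. With eq 11, this shows that subtracting $M_k$ gains $(p+o_P(1))\sigma^2$. A fit must therefore have $\pi\to1$ and, by (A3), $\bar w=\pm v_k+o_P(1)$. By eq 17 we can normalize $w=v_k+o_P(1)$.

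All denominators in eq 2 are now $p+o_P(1)$, by eq 11. So $t=\sigma u_k+o_P(\sigma)$. The change in $\|Y\|_{\rm out}^2$ is $\|Z\|_{\rm out}^2-2\langle Y,Z\rangle_{\rm out}$. It has the stated value because $(1-W)\circ Y=(1-p)M_{\ge k}+o_P(\sigma)$ in operator norm.

(2) Write $u=u_k$, $v=v_k$, and

$$\Xi=p^{-1}[(W-p)\circ M_{>k}+W\circ F].$$

Then $W\circ(Y-M_k)=p(M_{>k}+\Xi)$ and $\|\Xi\|=o_P(\sigma)$. By eq 13, $\Xi v=\nu_k+\beta_k+o_P(\sqrt N)$, which is $O_P(\sqrt N)$. We claim that

$$\Xi^Tu_r=o_P(\sqrt N)\quad(r\ge k). \tag{20}$$

Indeed, $(W-p)\circ M_{>k}+W\circ E$ has independent centered entries of size $\tilde O(1)$, so it contributes mean square $\tilde O(m)$. The rows of $C$ are independent and centered, so $\mathbb E\|C^Tu_r\|^2=\tilde O(1)$. Equation 13 handles the rest.

Let $x_0$ be the projection of $\Xi v$ orthogonally to $u_k,\dots,u_q$. By eq 20, $x_0=\Xi v+o_P(\sqrt N)$.

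Any rank-one $Z=M_k+o_P(\sigma)$ can be written

$$Z-M_k=\alpha uv^T+xv^T+uz^T+\frac{xz^T}{\sigma+\alpha},\qquad x\perp u,\quad z\perp v.$$

Put $\delta^2=\alpha^2+\|x\|^2+\|z\|^2=o_P(\sigma^2)$. The last term above has norm $o_P(\delta)$. Expand the square of the other terms, using eq 11 for the squares and eq 10, applied to $uv^T$, for the cross term. This gives $\|Z-M_k\|_{\rm in}^2=(p+o_P(1))\delta^2$, the tangent-space isometry familiar from matrix completion.$^{16}$ Since $x_0^TM_{>k}=0$,

$$\frac{\|Y-Z\|_{\rm in}^2-\|Y-M_k\|_{\rm in}^2}{p}=\alpha^2+\|x-x_0\|^2+\|z\|^2-\frac2\sigma(x-x_0)^TM_{>k}z-\|x_0\|^2+o_P(\delta^2+N). \tag{21}$$

By (A3), the first four terms total at least $\frac{c_0}2(\alpha^2+\|x-x_0\|^2+\|z\|^2)$. Compare a fit with the choice $(\alpha,x,z)=(0,x_0,0)$. The bracketed sum must be $o_P(\delta^2+N)$, and hence $o_P(N)$ because $\|x_0\|^2=O_P(N)$. QED

**Lemma 4 (step at the noise scale).** Let $Y$ be regular. Suppose that, up to $o(1)$ in operator norm, $A$ has a top unit eigenvector $w_0$ in the span of $V$, whose eigenvalue $a$ exceeds $\psi$ and all other eigenvalues by a fixed amount. Put $t=\tilde Yw_0$.

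Then every fit is $tw_0^T+o_P(\sqrt N)$. The new residual is regular, with $A$ replaced by $A-aw_0w_0^T+o(1)$. If $t$ does not depend on the deleted noise, $\|Y\|_{\rm out}^2$ changes by

$$(1-p)\,\mathbb E\big[\|t\|^2-2t^TCV^Tw_0\big]+o_P(N). \tag{22}$$

*Proof.* By eqs 11, 13, and 14, any loading $w_0+o_P(1)$ has gain $Na+o_P(N)$ and scores $t+o_P(\sqrt N)$. By eqs 15 and 17, a fitted loading has this form after normalization.

Subtracting $tw_0^T$ replaces $C$ by $C-tw_0^TV$, which is again of regular form. It replaces $\tilde Y$ by $\tilde Y(I-w_0w_0^T)$, which gives the new $A$.

For eq 22, the remainder of the fit has rank at most two and $\|(1-W)\circ Y\|=O_P(\sqrt N)$, so it contributes $o_P(N)$. By eqs 11 and 13,

$$\|tw_0^T\|^2_{\rm out}-2\langle CV^T,tw_0^T\rangle_{\rm out}=(1-p)\big[\|t\|^2-2t^TCV^Tw_0\big]+o_P(N).$$

The bracket is a sum of $N$ independent terms with variances $\tilde O(1)$. Conditioning on $W$ and the retained noise gives $\langle E,tw_0^T\rangle_{\rm out}=O_P(\sqrt N)$. QED

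## Appendix B

**Proof of Theorem 1.** We treat one group and then sum, using $G(1-p)=1$. Let $Q_l=I-\sum_{k\le l}v_kv_k^T$. The rows and columns of $\Gamma$ with index above $s$ tend to zero by (A2), so we set them, and the corresponding $\beta_k$, equal to zero. Let $\nu$ and $\beta$ be the matrices with columns $\nu_k$ and $\beta_k$.

(1) By induction with Lemma 3, the residual before step $k\le s+1$ is

$$M_{\ge k}+E-\sum_{r<k}(\nu_r+\beta_r)v_r^T+o_P(\sqrt N).$$

The columns $\nu_r+\beta_r$ are centered and of regular form, since the entries of each $M_r$ are $\tilde O(1)$ and $\Gamma$ is bounded. Lemma 3 therefore applies at each strong step and gives part 1.

(2) After $s$ steps the residual is regular, with

$$\tilde Y=p^{-1}(W\circ E)Q_s-\beta V^T+M_{>s}.$$

The three terms have zero cross moments. By eq 18,

$$A=Q_s\Psi Q_s+\frac1GV\Gamma V^T+p\sum_{k>s}\lambda_kv_kv_k^T .$$

Recall that $\Psi=\psi I$ when $s<q$. The eigenvalues of $A$ above $\psi$ thus converge to the $d$ levels, and their eigenvectors lie in the span of $V$. Lemma 4 extracts them in decreasing order.

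For a weak component, $t=\nu_k+\sqrt{\lambda_k}f_k$ and $CV^Tw_0=\sqrt{\lambda_k}f_k$. Equation 22 has main term $(1-p)N(\psi/p-\lambda_k)$.

For an echo, $w_0=Vz$, $t=-\beta z$, and $CV^Tw_0=t-\nu z$. As $\nu$ is centered given $W$, eq 22 has main term $-(1-p)\mathbb E\|t\|^2$. By eq 18 this is $-(1-p)N\gamma_k/(G-1)+o(N)$. Part 2 follows.

(3) Let $Y$ be the residual after $s+d$ steps. It is regular with $C=-\nu-\beta\Pi$, where $\Pi$ projects onto the eigenvectors of $\Gamma$ with eigenvalues below $G\psi$. Choose a constant $\gamma_*<G\psi$ that eventually bounds these eigenvalues. Note that $\|A\|\le\psi+o(1)$.

Let $Z^1,\dots,Z^n$ be the next fits, with loadings $w^k$ and gains $g_k$, and put $Z=\sum_kZ^k$. Define

$$\tau(w)=\pi(w)\|V^T\bar w\|^2 .$$

*Upper bound on the gains.* Each step acts on a retained row by an orthogonal projection. Hence $g_k=\sum_i\langle y_i,a_i\rangle^2$, where

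$$a_i=(I-\hat w_i^1\hat w_i^{1T})\cdots(I-\hat w_i^{k-1}\hat w_i^{k-1\,T})\,\hat w_i^k .$$

This vector is supported on the retained entries and has norm at most one. It equals $\hat w_i^k$ plus a combination of the earlier $\hat w_i^r$, with coefficients in $[-1,1]$. Writing $\beta^{(i)}$ for row $i$ of $\beta$, we have

$$\langle e_i+Vc_i,a_i\rangle=\langle e_i,\ a_i-p^{-1}W_i\circ VV^Ta_i\rangle-\beta^{(i)T}\Pi V^Ta_i .$$

For fixed loadings the two terms are uncorrelated. The $(W_i,a_i)$ are identically distributed, so by eq 11 the mean squares of the first term sum to at most

$$N\psi\,\mathbb E\|a_1-p^{-1}W_1\circ VV^Ta_1\|^2\le N\psi\,(1-p^{-1}\mathbb E\|V^Ta_1\|^2)+o(N).$$

Apply eq 16 with constant rows $c_i$, and then with $C=\beta\Pi$. For any $w$,

$$\mathbb E\|V^T\hat w_1\|^2=p\tau(w)+o(1),\qquad \sum_i\mathbb E(\beta^{(i)T}\Pi V^T\hat w_i)^2\le\frac{N\gamma_*}{G}\tau(w)+o(N).$$

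The triangle inequality in $L^2$ and Lemma 1 now yield, for a constant $K$,

$$\frac{g_k}{N}\le\psi-\Big(\psi-\frac{\gamma_*}G\Big)\tau(w^k)+K\sum_{r<k}\sqrt{\tau(w^r)}+o_P(1). \tag{23}$$

In particular, $\|Z^k\|_{\rm in}^2=g_k=O_P(N)$.

*Lower bound on the gains.* Fix an integer $b$. By (A4), there are $b$ disjoint blocks of $b$ sensors, all with $\psi_j>\psi-1/b$. By Chebyshev's inequality, the indicator of each block, used as a loading for $E$, gains at least

$$N(\psi-1/b)(1-(1-p)^b)-o_P(N).$$

On the retained entries, the current residual differs from $E$ by a matrix of squared Frobenius norm $O_P(N)$. At most a fraction $1/b$ of this lies in one of the blocks. Use that block and let $b\to\infty$ to get

$$g_k\ge N\psi-o_P(N). \tag{24}$$

By eqs 23 and 24 and induction, $\tau(w^k)=o_P(1)$. Equation 16 then gives

$$g_{CV^T}(w^k)=o_P(N). \tag{25}$$

*The predictions are large.* The total gain is $2\langle W\circ Y,Z\rangle-\|Z\|_{\rm in}^2$, and $Z$ has rank at most $n$. By eqs 14 and 24,

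$$\|Z\|_{\rm out}^2=\sum_kg_k-\big(2\langle W\circ Y,Z\rangle-\|Z\|_F^2\big)\ge\sum_kg_k-n\|W\circ Y\|^2\ge n(1-p)N\psi-o_P(N). \tag{26}$$

*The predictions are nearly orthogonal to the deleted data.* Equation 25 and the Cauchy–Schwarz inequality give $\langle CV^T,Z\rangle_{\rm in}=o_P(N)$. Use the identity $1-W=\frac{1-p}pW-\frac1p(W-p)$ and eq 13 to obtain

$$\langle Y-E,Z\rangle_{\rm out}=o_P(N)+o_P(\sqrt N)\|Z\|_F=o_P(\|Z\|_{\rm out}^2). \tag{27}$$

The last step uses $\|Z\|_{\rm in}=O_P(\sqrt N)$ and eq 26. Since $Z$ is computed without the deleted noise, $\langle E,Z\rangle_{\rm out}=O_P(\|Z\|_{\rm out})$. Therefore

$$\|Y-Z\|^2_{\rm out}-\|Y\|_{\rm out}^2=(1+o_P(1))\|Z\|_{\rm out}^2, \tag{28}$$

and eq 26 gives part 3.

If every weak eigenvalue exceeds $\psi/p$, all the $\Delta_n$ are negative. The minimum is then at $s+d$, which is the number in eq 6. QED

**Proof of Remark 3.** NIPALS never lowers the gain, so it suffices to show that the starting loading has gain within $o_P(N)$ of the supremum. At the noise scale it is $\pm w_0+o_P(1)$, by eqs 13 and 14, and the proof of Lemma 4 applies.

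At a strong step, write $T=p^{-1}W\circ Y=M_{\ge k}+\Xi'$. The proof of eq 20 applies to $\Xi'$. Also $\|\Xi'\|^2=o_P(\sigma\sqrt N)$, by eq 10 and $\lambda_1=O(m)$. Thus $T^TTv_k=\sigma^2v_k+o_P(\sigma\sqrt N)$. By the gap in (A3), the starting loading is $w=v_k+o_P(\sqrt N/\sigma)$, up to sign. The matrix $(\sigma u_k+x_0)w^T$ then has the form of eq 19, and eq 21 shows that it is within $o_P(N)$ of optimal. QED

## Appendix C

**Proof of Theorem 2.** SVD components are fits with $p=1$. In that case $\beta=0$ and $\nu=EV$, so Lemmas 3 and 4 give

$$X_{l-1}=M_{\ge l}+EQ_{l-1}+o_P(\sqrt N),\qquad l\le q+1 .$$

Now take $p=1-1/G$. The matrix $EQ_{l-1}$ is regular, so part 1 of Lemma 3 proves the first line of eq 8.

For $l>s$, the matrix $Y=X_{l-1}$ is itself regular, with

$$\tilde Y=M_{\ge l}+EQ_{l-1}+p^{-1}(W-p)\circ E,$$

$$A=p\sum_{k\ge l}\lambda_kv_kv_k^T+pQ_{l-1}\Psi Q_{l-1}+(1-p)\Psi .$$

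If $l\le q$, then $\Psi=\psi I$, and Lemma 4 applies with $w_0=v_l$ and $t=\nu_l+\sqrt{\lambda_l}f_l$. Equation 22 proves the second line.

If $l=q+1$, then $A\preceq\psi(I-pVV^T)$. Let $Z=tw^T$ be a fit. The argument for eq 24 applies unchanged, so eq 15 forces $\tau(w)=o_P(1)$. Equations 25–27 follow with $n=1$. However, $Z$ now depends on the deleted noise through the SVD, so $\langle E,Z\rangle_{\rm out}$ needs a new bound.

Let $\check w_i$ be $(1-W_i)\circ w$ normalized to unit length, or zero if that vector vanishes. Put

$$\rho_i=\frac{\|(1-W_i)\circ w\|}{\|W_i\circ w\|},\quad \xi_i=\langle y_i,\hat w_i\rangle,\quad \xi_i^0=\langle e_i,\hat w_i\rangle,\quad \zeta_i=\langle e_i,\check w_i\rangle .$$

By eq 2, $\|Z\|_{\rm out}^2=\sum\rho_i^2\xi_i^2$ and $\langle E,Z\rangle_{\rm out}=\sum\rho_i\xi_i\zeta_i$. By eq 25, $\sum(\xi_i-\xi_i^0)^2=o_P(N)$.

Fix $b>1$ and let $\bar\rho_i=\min(\rho_i,b)$. Both $\bar\rho_i$ and $\bar\rho_i\check w_i$ are bounded Lipschitz functions of $w/\|w\|$, so Lemma 1 applies. For fixed $w$ and given $W$, the variables $\xi_i^0$ and $\zeta_i$ are centered and use disjoint noise entries. Since $c_0\le\psi_j\le\psi$, we obtain

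$$\sum\bar\rho_i\xi_i^0\zeta_i=o_P(N),\qquad \sum\bar\rho_i^2\zeta_i^2\le\frac{\psi}{c_0}\sum\bar\rho_i^2(\xi_i^0)^2+o_P(N).$$

The sums of squares here are $O_P(N)$, so $\xi_i^0$ may be replaced by $\xi_i$. Applying the Cauchy–Schwarz inequality to the rows with $\rho_i>b$, and then eq 26, gives

$$|\langle E,Z\rangle_{\rm out}|\le o_P(N)+\frac{\|Z\|_{\rm out}}{b}\Big(\sum\bar\rho_i^2\zeta_i^2\Big)^{1/2}\le\Big(\frac{\sqrt{\psi/c_0}}{b}+o_P(1)\Big)\|Z\|_{\rm out}^2 .$$

As $b$ is arbitrary, eq 28 holds. Summing eq 26 over the groups proves the third line of eq 8. The signs in eq 8 give the selection rule in eq 9. QED

## Literature Cited

(1) Wold, S. Cross-validatory estimation of the number of components in factor and principal components models. *Technometrics* **1978**, *20*, 397.

(2) Valle, S.; Li, W.; Qin, S. J. Selection of the number of principal components: the variance of the reconstruction error criterion with a comparison to other methods. *Ind. Eng. Chem. Res.* **1999**, *38*, 4389.

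(3) Owen, A. B.; Perry, P. O. Bi-cross-validation of the SVD and the nonnegative matrix factorization. *Ann. Appl. Stat.* **2009**, *3*, 564.

(4) Perry, P. O. Cross-validation for unsupervised learning. arXiv:0909.3052, 2009.

(5) Jin, S.; Miao, K.; Su, L. On factor models with random missing: EM estimation, inference, and cross validation. *J. Econometrics* **2021**, *222*, 745.

(6) Li, T.; Levina, E.; Zhu, J. Network cross-validation by edge sampling. *Biometrika* **2020**, *107*, 257.

(7) Zeng, X.; Xia, Y.; Zhang, L. Double cross validation for the number of factors in approximate factor models. arXiv preprint, 2019.

(8) Bro, R.; Kjeldahl, K.; Smilde, A. K.; Kiers, H. A. L. Cross-validation of component models: a critical look at current methods. *Anal. Bioanal. Chem.* **2008**, *390*, 1241.

(9) Camacho, J.; Ferrer, A. Cross-validation in PCA models with the element-wise k-fold (ekf) algorithm: theoretical aspects. *J. Chemom.* **2012**, *26*, 361.

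(10) Gillis, N.; Glineur, F. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* **2011**, *32*, 1149.

(11) Nelson, P. R. C.; Taylor, P. A.; MacGregor, J. F. Missing data methods in PCA and PLS: score calculations with incomplete observations. *Chemom. Intell. Lab. Syst.* **1996**, *35*, 45.

(12) Nadakuditi, R. R. OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. *IEEE Trans. Inf. Theory* **2014**, *60*, 3002.

(13) Ipsen, N. B.; Hansen, L. K. Phase transition in PCA with missing data: reduced signal-to-noise ratio, not sample size! arXiv:1905.00709, 2019.

(14) Latała, R. Some estimates of norms of random matrices. *Proc. Am. Math. Soc.* **2005**, *133*, 1273.

(15) Vershynin, R. *High-Dimensional Probability*; Cambridge University Press, 2018; Chapter 2.

(16) Candès, E. J.; Recht, B. Exact matrix completion via convex optimization. *Found. Comput. Math.* **2009**, *9*, 717.
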